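# Breaking both waves: which kernels can asymmetric periodic features realize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric random periodic features compare two signals by sending the same dithered random projections through two bounded periodic maps. Their inner product estimates a scale mixture of a base kernel, with weights determined by the two maps. We ask the inverse question: which mixtures can be obtained, and what is lost if both maps must be binary?

We prove that every absolutely summable mixture is realized exactly by one pair of maps, up to a universal scaling factor. The maps can be chosen both continuous or both binary, and the supremum of the attainable scaling factors is the same in either case. In particular, every absolutely convergent Fourier series is the convolution of two continuous functions. We then find the critical regularity of binary pairs. For a finite mixture, including the undistorted base kernel, pairs with Hölder exponents $\alpha$ and $\beta$ in the $L^1$ sense exist if $\alpha+\beta<1$ and do not exist if $\alpha+\beta>1$.

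## 1 Introduction

Random Fourier features [2] replace the evaluation of a shift-invariant kernel $\kappa$ by an inner product. Substituting a square wave for the cosine reduces each feature to one bit, but the harmonics of the square wave then alter the kernel [3]. Schellekens and Jacques [1] allowed the two signals to pass through different periodic maps $f$ and $g$. They showed that the estimated kernel is

$$
\kappa_{f,g}(\boldsymbol x,\boldsymbol y)=\sum_{k\in\mathbb Z}F_kG_k^*\,\kappa\big(k(\boldsymbol x-\boldsymbol y)\big),\tag{1}
$$

where $F_k$ and $G_k$ are the Fourier coefficients of the maps. A square wave paired with a cosine thus gives $\frac2\pi\kappa$: one side can be quantized without distortion.

We read (1) from right to left. Given weights $H_k$, we look for real maps bounded by one such that $F_kG_k^*=cH_k$ for all $k$. The *gain* $c$ should be large, since the number of features needed for a given accuracy scales as $c^{-2}$. Cauchy–Schwarz imposes $c\sum_k|H_k|\le1$. However, a bound on the values of a function is much stronger than a bound on its energy, and for $f=g$ the gain can be arbitrarily smaller than this limit.

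Our first result (Prop. 2) is that asymmetry removes this obstruction. **Every summable mixture is realized exactly, with $c\sum_k|H_k|\ge1/500$, and every gain below the optimal one is attained by two binary maps.**

**Fully binary kernel machines as a motivating application.** Two different binary maps can therefore share their fundamental frequency and no other. Both signals are then encoded with one bit per feature, and the expected kernel is exactly $\frac2\pi\kappa$, as in the semi-quantized scheme of [1].

The cost is regularity, and our second result (Prop. 4) identifies it. Suppose that a phase shift of size $\delta$ flips the two maps with probabilities $O(\delta^\alpha)$ and $O(\delta^\beta)$. **Undistorted recovery is possible if $\alpha+\beta<1$ and impossible if $\alpha+\beta>1$.** We do not settle the case $\alpha+\beta=1$.

### 1.1 Related work

**Quantized random Fourier features.** Stochastic rounding [4], Lloyd–Max quantization [5] and noise shaping [6] have all been applied to these features. If each feature may draw its own pair of maps at random, unbiased one-bit estimation is known. Stochastic rounding has gain $1/2$, and Krivine's evaluation of the two-dimensional Grothendieck constant [7] corresponds to gain $1/\sqrt2$. A mixture can then be handled by drawing the scale at random too. Such schemes represent the target as an *average* of correlations. We keep the model of [1], where one fixed pair serves all features, so the target must be a *single* correlation.

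**Factorization of Fourier series.** De Leeuw, Kahane and Katznelson [8] proved that every square-summable sequence is dominated in modulus by the Fourier coefficients of a continuous function; see also [9]. Hence an absolutely convergent Fourier series is the convolution of a continuous function and an $L^2$ function. Alternatively, random signs place both factors in every $L^p$ with $p<\infty$. We have not found the factorization with two bounded factors in the literature.

Our proof borrows from [8] the alternation of randomization and clipping. The additional ingredient is a randomization that preserves the *products* of the coefficients (Lemma 1). The $L^2$ counterpart of our correction result is the uniform openness of multiplication [10].

**Binary functions with spectral gaps.** Nazarov and Olevskii [11] constructed indicator functions with thin spectrum by repeatedly adding modulated oscillations. Kislyakov and Perstneva [12] extended the construction. Running it on two disjoint families of bands already produces binary maps whose correlation is a sinusoid. Sec. 4 follows this idea, with a different modulation step that reaches the critical exponents, and proves the matching obstruction. The Baire argument of Sec. 3 is adapted from convex integration [13].

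### 1.2 Paper organization

Sec. 2 defines the gain and the notions of smoothness. Sec. 3 characterizes the realizable kernels, and Sec. 4 establishes the regularity threshold. Sec. 5 applies these results to quantized features, and Sec. 6 concludes.

### 1.3 Notations

Periodic functions are measurable and have period $2\pi$. The norms $\|\cdot\|_p$, inner products and convolutions use the normalized measure $\mathrm dt/2\pi$. Fourier coefficients are written with capital letters, and a function is *centered* if its mean is zero. The correlation

$$
(f\star g)(s):=\frac1{2\pi}\int_0^{2\pi}f(t+s)g^*(t)\,\mathrm dt
$$

has coefficients $F_kG_k^*$. With $\|h\|_A:=\sum_k|H_k|$, we have

$$
\|f\star g\|_A\le\|f\|_2\|g\|_2.\tag{2}
$$

The space of real centered functions with $\|h\|_A<\infty$ is $A_0$. The constant $C$ is universal and $C_a$ depends only on $a$; both may change between occurrences.

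## 2 Preliminaries

### 2.1 Random periodic features and their gain

Let $\mathrm{PF}$ be the set of real centered periodic functions with $\|f\|_\infty\le1$. A map is *binary* if its values lie in $\{-1,1\}$.

Let $\Lambda$ be a probability distribution on $\mathbb R^d$, with base kernel $\kappa(\boldsymbol u):=\mathbb E_{\boldsymbol\omega\sim\Lambda}\,e^{\mathrm i\boldsymbol\omega^\top\boldsymbol u}$. Draw independent frequencies $\boldsymbol\omega_j\sim\Lambda$ and independent dithers $\xi_j$ uniform on $[0,2\pi)$. For $f,g\in\mathrm{PF}$, the inner product of the features is

$$
\widehat\kappa_{f,g}(\boldsymbol x,\boldsymbol y):=\frac1m\sum_{j=1}^m f(\boldsymbol\omega_j^\top\boldsymbol x+\xi_j)\,g(\boldsymbol\omega_j^\top\boldsymbol y+\xi_j).
$$

Each $h\in A_0$ defines the scale mixture

$$
\kappa_h(\boldsymbol x,\boldsymbol y):=\mathbb E\,h\big(\boldsymbol\omega^\top(\boldsymbol x-\boldsymbol y)\big)=\sum_kH_k\,\kappa\big(k(\boldsymbol x-\boldsymbol y)\big).
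$$

Averaging over the dither gives $\mathbb E\,\widehat\kappa_{f,g}=\kappa_{f\star g}$, which is (1). Thus $\mathbb E\,\widehat\kappa_{f,g}=c\kappa_h$ for every $\Lambda$ if and only if $f\star g=ch$. For a real base kernel, the undistorted case is $h=\cos$.

**Definition 1 (Gain).** For $h\in A_0\setminus\{0\}$,

$$
\gamma(h):=\sup\{c\ge0:\ ch=f\star g\text{ for some }f,g\in\mathrm{PF}\}.
$$

### 2.2 Smoothness of discontinuous maps

**Definition 2 (Mean modulus).** The mean modulus of continuity of $f$ is

$$
\mu_f(\delta):=\sup_{|\theta|\le\delta}\|f(\cdot+\theta)-f\|_1.
$$

For binary $f$, this is twice the largest probability that a phase shift of size at most $\delta$ flips a feature. It tends to zero with $\delta$ for every integrable $f$.

The *mean Lipschitz* property of [1] requires $\big\|\sup_{|\theta|\le\delta}|f(\cdot+\theta)-f|\big\|_1\le L_f^\mu\delta$. It implies $\mu_f(\delta)\le L_f^\mu\delta$.

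## 3 Realizable kernels (general mixtures)

### 3.1 Correcting a correlation

We show that a small change of $f\star g$ in the norm $\|\cdot\|_A$ can be produced by uniformly small changes of $f$ and $g$. We begin with one frequency.

**Lemma 1 (Random correction of a product).** Let $z,w,\zeta\in\mathbb C$ and $\eta>0$. There are unimodular numbers $\sigma,\tau$ and a real random variable $S$ such that

$$
(z+\sigma S)(w+\tau S)=zw+\zeta
$$

for every outcome, and

$$
|\mathbb ES|\le|\zeta|/\eta,\qquad|S-\mathbb ES|\le\eta,\qquad\operatorname{Var}S\le|\zeta|.
$$

*Proof.* If $\zeta=0$, take $S=0$. Otherwise, put $\sigma=e^{\mathrm i\phi}$ and $\tau=e^{-\mathrm i\phi}\zeta/|\zeta|$. Then

$$
(z+\sigma s)(w+\tau s)-zw-\zeta=\sigma\tau\big(s^2+b(\phi)s-|\zeta|\big),\qquad b(\phi):=\frac z\sigma+\frac w\tau.
$$

Since $b$ is continuous and $b(\phi+\pi)=-b(\phi)$, we can choose $\phi$ so that $b(\phi)$ is real. The quadratic then has real roots $s_0,s_1$ with $s_0s_1=-|\zeta|$. Label them so that $|s_0|\le|s_1|$.

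If $|s_1|>\eta$, take the constant $S=s_0$, which satisfies $|s_0|\le|\zeta|/\eta$. Otherwise, let $S$ be the mean-zero variable supported on the two roots, which have opposite signs. Then $|S|\le\eta$, and taking expectations in the quadratic equation gives $\mathbb ES^2=|\zeta|$. ∎

Write $\lambda(\epsilon):=\sqrt{\epsilon\log(1/\epsilon)}$. Applying Lemma 1 at all frequencies and clipping the result squares the error.

**Lemma 2 (One correction step).** Let $0<\epsilon\le1/500$, and let $f,g\in\mathrm{PF}$ have sup norms at most $1-7\lambda(\epsilon)$. For every $r\in A_0$ with $\|r\|_A\le\epsilon$, there are continuous real centered functions $u,v$, with sup norms at most $7\lambda(\epsilon)$, such that

$$
\|f\star g+r-(f+u)\star(g+v)\|_A\le\epsilon^2.
$$

*Proof.* Set $\ell:=3\log(1/\epsilon)>18.6$ and $\eta:=\sqrt{\epsilon/\ell}$. Choose a Fourier partial sum $r_0$ of $r$, of order $n$, with $\|r-r_0\|_A\le\epsilon^2/100$.

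For $1\le k\le n$, apply Lemma 1 to $(F_k,G_k^*,R_k)$, taking the variables $S_k$ independent. Define

$$
U(t):=2\sum_{k=1}^nS_k\,\Re(\sigma_ke^{\mathrm ikt}),\qquad V(t):=2\sum_{k=1}^nS_k\,\Re(\tau_k^*e^{\mathrm ikt}).
$$

Comparing Fourier coefficients gives, for every outcome,

$$
(f+U)\star(g+V)=f\star g+r_0.\tag{3}
$$

Fix $t$ and let $X:=U(t)/(2\eta)$. Since $\sum_{k\ge1}|R_k|\le\epsilon/2$, we have $|\mathbb EX|\le\ell/2$. Moreover, $X-\mathbb EX$ is a sum of independent mean-zero variables, bounded by one, with total variance at most $\ell/2$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ yields $\mathbb Ee^{\pm X}\le e^\ell$. Using $x_+^2\le4e^{x-2}$, we obtain

$$
\mathbb E(|X|-2\ell)_+^2\le8e^{-2}e^{-\ell}=8e^{-2}\epsilon^3.
$$

The same bound holds with $V$ in place of $U$.

Let $\bar U,\bar V$ be the functions $U,V$ clipped to $[-4\eta\ell,4\eta\ell]$. Integrating in $t$,

$$
\mathbb E\big(\|U-\bar U\|_2^2+\|V-\bar V\|_2^2\big)\le64e^{-2}\epsilon^4/\ell\le0.47\,\epsilon^4.
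$$

We can therefore fix an outcome with $\|U-\bar U\|_2+\|V-\bar V\|_2\le0.97\,\epsilon^2$.

Obtain $u,v$ from $\bar U,\bar V$ by subtracting their means. As $U,V$ are centered, these means have modulus at most $\epsilon^2$, and subtracting them does not increase the $L^2$ distances to $U,V$. Hence

$$
\|u\|_\infty,\|v\|_\infty\le4\sqrt3\,\lambda(\epsilon)+\epsilon^2\le7\lambda(\epsilon).
$$

In particular, $f+u$ and $g+v$ are bounded by one. Their correlation differs from (3) by

$$
(U-u)\star(g+v)+(f+u)\star(V-v)+(U-u)\star(V-v).
$$

By (2), this has $A$-norm at most $0.97\,\epsilon^2+\epsilon^4$. Adding $\|r-r_0\|_A$ leaves the total below $\epsilon^2$. ∎

**Proposition 1 (Exact correction).** Let $0<\epsilon\le1/500$, and let $f,g\in\mathrm{PF}$ have sup norms at most $1-8\lambda(\epsilon)$. For every $r\in A_0$ with $\|r\|_A\le\epsilon$, there are continuous real centered functions $u,v$ such that

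$$
(f+u)\star(g+v)=f\star g+r,\qquad\|u\|_\infty,\|v\|_\infty\le8\lambda(\epsilon).
$$

*Proof.* Put $\epsilon_j:=\epsilon^{2^j}$. Then $\lambda(\epsilon_{j+1})/\lambda(\epsilon_j)=\sqrt{2\epsilon_j}<1/8$, so $\sum_{j\ge0}7\lambda(\epsilon_j)\le8\lambda(\epsilon)$.

Apply Lemma 2 repeatedly, using at step $j$ the current pair, the remaining error and the parameter $\epsilon_j$. The bound on the sum guarantees the sup norm hypothesis at each step. The corrections form uniformly convergent series, and (2) lets us pass to the limit. ∎

### 3.2 Continuous and binary realizations

**Proposition 2 (Realization of all summable mixtures).** For every $h\in A_0\setminus\{0\}$,

$$
\frac1{500\,\|h\|_A}\le\gamma(h)\le\frac1{\|h\|_A}.
$$

Moreover, for every $0<c<\gamma(h)$, the function $ch$ is the correlation of two continuous maps in $\mathrm{PF}$, and also of two binary maps in $\mathrm{PF}$.

*Proof.* The upper bound is (2). For the lower bound, apply Prop. 1 with $f=g=0$, $\epsilon=1/500$ and $r=h/(500\|h\|_A)$. Since $8\lambda(1/500)<0.9$, this gives continuous maps $f_0,g_0\in\mathrm{PF}$ with

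$$
f_0\star g_0=\frac h{500\,\|h\|_A},\qquad\|f_0\|_\infty,\|g_0\|_\infty<0.9.\tag{4}
$$

*Continuous maps.* Let $0<c<\gamma(h)$. Rescaling a pair of larger gain gives $f\star g=ch$ with both sup norms below one. The Fejér means $f_n,g_n$ obey the same bounds and converge in $L^2$, so $\|ch-f_n\star g_n\|_A\to0$. For large $n$, Prop. 1 removes this error while keeping the sup norms below one. The set

$$
\mathcal X_0:=\{(f,g)\in\mathrm{PF}^2\text{ continuous}:\ \|f\|_\infty,\|g\|_\infty<1,\ f\star g=ch\}
$$

is therefore nonempty.

*Binary maps.* Let $\mathcal X$ be the weak closure of $\mathcal X_0$ in $L^2\times L^2$, a compact metrizable space. The set $\mathrm{PF}$ is weakly closed and Fourier coefficients are weakly continuous. Every pair in $\mathcal X$ thus lies in $\mathrm{PF}^2$ and has correlation $ch$.

Fix $(f,g)\in\mathcal X_0$, and let $w_n$ be $\frac12(1-f^2)\cos(n\,\cdot)$ minus its mean. By the Riemann–Lebesgue lemma, that mean tends to zero, $w_n\to0$ weakly, and $\|w_n\|_2^2\to\frac18\|1-f^2\|_2^2$. The identity

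$$
|f|+\tfrac12(1-f^2)=1-\tfrac12(1-|f|)^2
$$

shows that $\limsup_n\|f+w_n\|_\infty<1$. Also $\|w_n\star g\|_A\to0$: each Fourier coefficient of $w_n$ tends to zero, and Cauchy–Schwarz controls the tail uniformly in $n$.

For large $n$, apply Prop. 1 to $(f+w_n,g)$ with $r=-w_n\star g$. The corrections tend to zero uniformly. We obtain pairs $(f_n,g_n)\in\mathcal X_0$ converging weakly to $(f,g)$, with

$$
\lim_n\|f_n\|_2^2\ge\|f\|_2^2+\tfrac18(1-\|f\|_2^2)^2.
$$

Let $\mathcal O\subset\mathcal X$ be nonempty and open, and let $s$ be the supremum of $\|f\|_2^2$ on $\mathcal O\cap\mathcal X_0$. The last display gives $s\ge s+\frac18(1-s)^2$, so $s=1$. Consequently, the sets $\{\|f\|_2>1-1/j\}$, $j\ge1$, are dense in $\mathcal X$. They are open by weak lower semicontinuity of the norm. The same holds for $g$.

Baire's theorem provides a pair in $\mathcal X$ with $\|f\|_2=\|g\|_2=1$. As both maps are bounded by one, they are binary after modification on a null set. ∎

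**Corollary 1 (Factorization of the Wiener algebra).** Every complex periodic function $h$ with $\|h\|_A<\infty$ is the convolution of two continuous functions whose sup norms have product at most $1000\|h\|_A$.

*Proof.* Assume $h\ne0$. The function $\tilde h(t):=2\Re(e^{\mathrm it}h(3t))$ lies in $A_0$, has norm $2\|h\|_A$, and has coefficient $H_k$ at frequency $3k+1$. By (4), $\tilde h=1000\|h\|_A\,f\star g$ with continuous $f,g\in\mathrm{PF}$. Define $\varphi$ by

$$
\varphi(3t):=\frac13\sum_{j=0}^2e^{-\mathrm i(t+2\pi j/3)}f(t+2\pi j/3).
$$

It is continuous, bounded by one, and has coefficients $F_{3k+1}$. Define $\psi$ from $g$ in the same way. Then $h=1000\|h\|_A\,\varphi\star\psi$, and $\varphi\star\psi$ is the convolution of $\varphi$ with $\psi^*(-\,\cdot)$. ∎

**Example 1 (Asymmetry is necessary).** Let $h=\frac1n\sum_{j=0}^{n-1}\cos(3^j\,\cdot)$, which averages a real kernel over $n$ bandwidths. Since $\|h\|_A=1$, we have $\gamma(h)\ge1/500$ for all $n$.

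If instead $f\star f=ch$ with $f\in\mathrm{PF}$, then $|F_{\pm3^j}|=\sqrt{c/(2n)}$ and all other coefficients vanish. The Riesz product $\prod_j\big(1+\cos(3^jt+\arg F_{3^j})\big)$ is nonnegative with mean one, and its inner product with $f$ is $\sqrt{cn/2}$. Symmetric features therefore have gain $c\le2/n$.

## 4 Regularity of binary maps (finite mixtures)

The Baire argument gives no control on the mean moduli. We now study them when $h$ is a trigonometric polynomial.

### 4.1 An obstruction

The correlation of two binary step functions has slopes in $\frac2\pi\mathbb Z$. This constraint persists for much rougher maps, under a condition on the exponents analogous to Young's condition for Stieltjes integration [14].

**Proposition 3 (Quantization of slopes).** Let $f,g\in\mathrm{PF}$ take values in arithmetic progressions with steps $\Delta_f$ and $\Delta_g$. Put $h:=f\star g$ and $\mathcal L:=\frac{\Delta_f\Delta_g}{2\pi}\mathbb Z$. For $\delta=2\pi/n$, the quotient $D(s):=(h(s)-h(s-\delta))/\delta$ satisfies

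$$
\|\operatorname{dist}(D,\mathcal L)\|_1\le\frac{2\mu_f(\delta)\mu_g(\delta)}\delta.\tag{5}
$$

If $h$, or its even part, is a nonconstant $C^1$ function, then

$$
\liminf_{\delta\to0}\frac{\mu_f(\delta)\mu_g(\delta)}\delta>0.\tag{6}
$$

*Proof.* Consider

$$
\begin{aligned}
I(x,y)&:=\frac1{2\pi}\sum_{j=0}^{n-1}f(x+j\delta)\big[g(y+j\delta)-g(y+(j+1)\delta)\big]\\
&\;=\frac1{2\pi}\sum_{j=0}^{n-1}\big[f(x+j\delta)-f(x+(j-1)\delta)\big]g(y+j\delta).
\end{aligned}
$$

The brackets in the first line belong to $\Delta_g\mathbb Z$ and sum to zero, so $I(x,y)\in\mathcal L$. Averaging along the diagonal gives

$$
\frac1\delta\int_0^\delta I(x+\theta,y+\theta)\,\mathrm d\theta=D(x-y).
$$

Let $x,y$ be independent and uniform, and let $0\le\theta\le\delta$. The first expression for $I$ and independence give

$$
\mathbb E|I(x+\theta,y)-I(x,y)|\le\frac n{2\pi}\mu_f(\delta)\mu_g(\delta).
$$

The second expression gives the same bound for a shift of $y$. Hence $\mathbb E|D(x-y)-I(x,y)|\le2\mu_f(\delta)\mu_g(\delta)/\delta$, which proves (5).

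If $h$ is nonconstant and $C^1$, then $D\to h'$ uniformly. By periodicity $h'$ is nonconstant, and by continuity $\|\operatorname{dist}(h',\mathcal L)\|_1>0$. This proves (6) along $\delta=2\pi/n$, and monotonicity of the moduli covers the other values. For the even part $h_{\mathrm e}$, apply the same argument to

$$
D(s)-D(\delta-s)=2\big(h_{\mathrm e}(s)-h_{\mathrm e}(s-\delta)\big)/\delta,
$$

whose mean distance to $\mathcal L$ is at most twice the bound in (5). ∎

**Remark.** The obstruction applies even if only the Gaussian kernel is to be recovered. In that case, $\kappa_{f,g}=c\kappa$ reads $\sum_{k\ge1}2\Re(H_k)z^{k^2}=cz$ for $0<z<1$, which forces $h_{\mathrm e}=c\cos$. By (6), neither map can be mean Lipschitz when $c>0$, whatever the number of equally spaced quantization levels.

### 4.2 A band-limited pulse-width modulator

For the converse, we drive two trigonometric polynomials towards $\pm1$ while placing their new frequencies in disjoint bands. We first need a starting pair.

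Let $\Phi_n$ be the Fejér kernel with coefficients $(1-|k|/n)_+$. For $M>N$, the de la Vallée Poussin kernel

$$
W_{N,M}:=\frac{M\Phi_M-N\Phi_N}{M-N}
$$

has degree less than $M$, coefficients equal to one for $|k|\le N$, and $L^1$ norm at most $(M+N)/(M-N)$.

**Lemma 3.** If $h\in A_0\setminus\{0\}$ is a trigonometric polynomial and $0<c<\gamma(h)$, then $ch$ is the correlation of two trigonometric polynomials in $\mathrm{PF}$.

*Proof.* Take $f\star g=ch$ with both sup norms below one. Convolve both maps with $W_{N,M}$, where $N=\deg h$ and $M$ is large. ∎

Pulse-width modulation represents $x\in[-1,1]$ by the periodic pulse that equals $1$ for $|s|<\vartheta(x):=\pi(1+x)/2$ and $-1$ elsewhere on $[-\pi,\pi]$. This pulse has mean $x$. We need a version that is polynomial in $x$ and band-limited in $s$.

**Lemma 4 (Polynomial modulator).** Fix $0<a<1$. For each integer $L\ge2$, there is a function

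$$
\Psi_L(x,s)=x+\sum_{l=1}^LP_l(x)\cos(ls),
$$

where the $P_l$ are real polynomials of degree at most $C_a\,l\log L$, with the following properties. For $|x|\le1$ and $|s|\le\pi$, we have $|\Psi_L(x,s)|\le1$ and

$$
(1-\Psi_L^2)^a\le C_aL^a(1-x^2)^a\big[(1+L\rho)^{-2}+L^{-1}\big],\qquad\rho:=\big||s|-\vartheta(x)\big|.\tag{7}
$$

*Proof. Smoothing in $s$.* Fix an integer $\nu$ with $(2\nu-1)a\ge2$. Let $K$ be the Jackson kernel of mean one proportional to $(\sin(ns/2)/\sin(s/2))^{2\nu}$, with $n=\lfloor L/\nu\rfloor+1$. It is even, has degree at most $L$, and satisfies

$$
0\le K(s)\le C_aL(1+L|s|)^{-2\nu}\qquad(|s|\le\pi).
$$

Convolving the pulse with $K$ gives

$$
\Pi(x,s)=x+\sum_{l=1}^L\frac{4K_l}{\pi l}\sin(l\vartheta(x))\cos(ls),\qquad|\Pi|\le1,\quad|K_l|\le1.
$$

The numbers $\pi(1\pm\Pi)$ are the integrals of $K(s-\cdot)$ over the two arcs with endpoints $\pm\vartheta(x)$. The shorter arc $J$ has length $\pi(1-|x|)$, and $\rho$ is the distance from $s$ to its endpoints.

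- If $s\notin J$, the integrals over $J$ and its complement are at most $C_aL|J|(1+L\rho)^{-2\nu}$ and $2\pi$.
- If $s\in J$, they are at most $C_aL|J|$ and $C_a(1+L\rho)^{1-2\nu}$.

In both cases,

$$
1-\Pi^2\le C_aL(1-x^2)(1+L\rho)^{1-2\nu}.\tag{8}
$$

Furthermore, $|\sin(l\vartheta)|\le l\sin\vartheta\le\frac\pi2l(1-x^2)$ gives $|\Pi-x|\le2L(1-x^2)$.

*Polynomial approximation in $x$.* Put $\epsilon:=L^{-1/a}\le1/2$. Let $b$ be the least integer with $e^{2\pi}3^{-b}\le\epsilon$, so that $b\le C_a\log L$. The function $\sin(l\vartheta(x))/(1-x^2)$ is entire, and is bounded by $e^{2\pi l}/8$ on the complex circle $|x|=3$. By Cauchy's estimates, its Taylor polynomial $T_l$ of degree $bl$ has error at most $\epsilon^l/16$ on $[-1,1]$.

Define $\widetilde\Pi$ by replacing each $\sin(l\vartheta(x))$ in $\Pi$ with $(1-x^2)T_l(x)$. Summing the errors gives $|\widetilde\Pi-\Pi|\le\epsilon(1-|x|)$. Now set

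$$
\Psi_L:=\epsilon x+(1-\epsilon)\widetilde\Pi.
$$

This function has the required form and degrees, and

$$
|\Psi_L|\le\epsilon|x|+(1-\epsilon)+\epsilon(1-|x|)=1.
$$

Finally, $|\Psi_L-\Pi|\le3\epsilon L(1-x^2)$, so $1-\Psi_L^2\le1-\Pi^2+6\epsilon L(1-x^2)$. Inequality (7) follows from (8) and the subadditivity of $t\mapsto t^a$. ∎

We measure how far a function $|p|\le1$ is from being binary by

$$
\mathcal E(p):=\|(1-p^2)^a\|_1.
$$

For small $a$, one modulation reduces this quantity by almost a factor $L$, and uses a frequency band whose endpoints have ratio $4L$.

**Lemma 5 (One modulation step).** There is a constant $B_a$ with the following property. Let $p$ be a real trigonometric polynomial of degree at most $N$, with $N\ge1$ and $|p|\le1$. For an integer $M\ge B_aN\log L$, put $\tilde p(t):=\Psi_L(p(t),Mt)$. Then $|\tilde p|\le1$, the spectrum of $\tilde p-p$ lies in $\{M/2<|k|<2LM\}$, and

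$$
\mathcal E(\tilde p)\le B_aL^{a-1}\mathcal E(p).
$$

*Proof.* For $B_a$ large enough, $M\ge\pi N$ and $P_l\circ p$ has degree less than $lM/2$. This gives the assertion on the spectrum.

Split the circle into $2M$ arcs $J$ of length $\sigma:=\pi/M$, with endpoints in $\sigma\mathbb Z$. Let $s$ be the representative of $Mt$ in $[-\pi,\pi]$. On each arc, $|s|$ is affine with slope $\pm M$. Bernstein's inequality gives $|p'|\le N$, so $|s|-\vartheta(p(t))$ is monotone there, with derivative of modulus at least $M/2$. Consequently,

$$
\int_J(1+L\rho)^{-2}\,\mathrm dt\le\frac4{ML}\le\frac{2\sigma}L.
$$

With $T:=1-p^2$, inequality (7) yields

$$
\int_J(1-\tilde p^2)^a\,\mathrm dt\le C_aL^{a-1}\sigma\sup_J|T|^a.\tag{9}
$$

We sum the suprema by the classical Plancherel–Pólya argument. The function $|T|^a$ is subharmonic on $\mathbb C$, so

$$
\sup_J|T|^a\le\frac1{\pi\sigma^2}\int_{-\sigma}^\sigma\int_{3J}|T(t+\mathrm iy)|^a\,\mathrm dt\,\mathrm dy,
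$$

where $3J$ is the concentric arc of triple length. Since $\deg T\le M$, the function $e^{\mathrm iMz}T(z)$ is a polynomial in $e^{\mathrm iz}$. Circular means of subharmonic functions increase with the radius. Hence, for $y\ge0$,

$$
\int_0^{2\pi}|T(t+\mathrm iy)|^a\,\mathrm dt\le e^{aMy}\int_0^{2\pi}|T(t)|^a\,\mathrm dt.
$$

The left side is even in $y$ because $T$ is real. It follows that

$$
\sum_J\sigma\sup_J|T|^a\le2e^\pi\int_0^{2\pi}|T|^a\,\mathrm dt.
$$

Summing (9) completes the proof. ∎

### 4.3 The critical exponents

**Proposition 4 (Regularity threshold for binary pairs).** Let $h\in A_0\setminus\{0\}$ be a trigonometric polynomial, and let $\alpha,\beta\in(0,1]$.

1. If $\alpha+\beta<1$, then for every $0<c<\gamma(h)$ there are binary $f,g\in\mathrm{PF}$ with
$$
f\star g=ch,\qquad\mu_f(\delta)=O(\delta^\alpha),\qquad\mu_g(\delta)=O(\delta^\beta).
$$
2. If $\alpha+\beta>1$, no such pair exists for any $c>0$.

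*Proof.* The second assertion follows from (6). For the first, fix $0<a<1-\alpha-\beta$. For a large number $Z$, set

$$
L:=\lceil Z^\alpha\rceil,\qquad L':=\lceil Z^\beta\rceil,\qquad Q:=16LL'\le64Z^{\alpha+\beta}.
$$

Because $1-a>\alpha+\beta$, we can choose $Z$ so that

$$
B_aL^{a-1}\le Q^{-\alpha},\quad B_a(L')^{a-1}\le Q^{-\beta},\quad B_a\log L\le8L',\quad B_a\log L'\le8L.\tag{10}
$$

Take $f_0,g_0$ from Lemma 3, of degree at most $N_0$. Choose an integer $M_0>\max(2,B_a\log Q)\,N_0$, and put $M_j:=M_0Q^j$ and $M_j':=4LM_j$. Define

$$
f_{j+1}(t):=\Psi_L\big(f_j(t),M_jt\big),\qquad g_{j+1}(t):=\Psi_{L'}\big(g_j(t),M_j't\big).
$$

Lemma 5 applies at step zero by the choice of $M_0$. If it applies at step $j$, then

$$
\deg f_{j+1}\le2LM_j=\frac{M_{j+1}}{8L'},\qquad\deg g_{j+1}\le2L'M_j'=\frac{M_{j+1}'}{8L},
$$

so by (10) it applies at step $j+1$.

The increments $f_{j+1}-f_j$ and $g_{j+1}-g_j$ have their spectra in

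$$
\{M_j/2<|k|<2LM_j\}\qquad\text{and}\qquad\{2LM_j<|k|<M_{j+1}/2\},
$$

respectively. All these bands are pairwise disjoint and avoid $[-N_0,N_0]$. Each sequence is bounded by one and has orthogonal increments, so it converges in $L^2$. The limits satisfy $f,g\in\mathrm{PF}$ and $f\star g=f_0\star g_0=ch$.

By Lemma 5 and (10),

$$
1-\|f_j\|_2^2\le\mathcal E(f_j)\le Q^{-\alpha j}.
$$

Thus $\|f\|_2=1$, and $f$ is binary. Since $f_j$ is the part of $f$ with frequencies $|k|\le M_j/2$, the same bound gives $\sum_{|k|>M_j/2}|F_k|^2\le Q^{-\alpha j}$. As the $M_j$ grow geometrically, $\sum_{|k|>n}|F_k|^2=O(n^{-\alpha})$.

For $|\theta|\le\delta$, the binary values of $f$ and a dyadic summation now give

$$
\|f(\cdot+\theta)-f\|_1=\tfrac12\|f(\cdot+\theta)-f\|_2^2\le\tfrac12\sum_k|F_k|^2\min(k^2\delta^2,4)=O(\delta^\alpha).
$$

The argument for $g$ is identical, with $\beta$ in place of $\alpha$. ∎

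## 5 Fully quantized and semi-quantized features

**Recovering the base kernel with two binary maps.** By Prop. 4, any bounded pair gives a lower bound on the gains available to binary pairs. We combine two devices from power electronics, harmonic elimination and third-harmonic injection [15].

**Proposition 5 (Gain of the undistorted kernel).**

$$
\frac2\pi<0.646<\frac{4\,(2\cos(\pi/9)-1)}{\pi\sqrt3}\le\gamma(\cos)\le\frac1{\sqrt2}.
$$

*Proof.* Let $f(t):=\operatorname{sign}(\sin t-\sin(\pi/9))$ on $(0,\pi)$, extended by $f(t+\pi)=-f(t)$. This is a sine series with only odd harmonics, whose coefficients are $\frac4{\pi k}(2\cos(k\pi/9)-1)$. The third coefficient vanishes.

Let $g(t):=\frac2{\sqrt3}(\sin t+\frac16\sin3t)$. With $z=\sin t$, it equals $\frac2{\sqrt3}(\frac32z-\frac23z^3)$, whose maximal modulus on $[-1,1]$ is one. The two maps share only their first harmonic. Their correlation is therefore $\cos$ multiplied by half the product of the first coefficients, which is the stated lower bound.

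For the upper bound, we use the CHSH inequality [16]. If $f,g\in\mathrm{PF}$, then

$$
f(t)\big[g(t+\tfrac\pi4)+g(t-\tfrac\pi4)\big]+f(t+\tfrac\pi2)\big[g(t+\tfrac\pi4)-g(t-\tfrac\pi4)\big]\le2.
$$

When $f\star g=c\cos$, the mean of the left side is $2\sqrt2\,c$. ∎

**Corollary 2 (Fully binary features without distortion).** For every $0<c\le0.646$ and $0<\alpha<1/2$, there are binary maps $f,g\in\mathrm{PF}$, both with mean modulus $O(\delta^\alpha)$, such that $c^{-1}\widehat\kappa_{f,g}$ is an unbiased estimator of $\kappa$ for every real base kernel in every dimension. Its variance is $(c^{-2}-\kappa^2)/m$. On any fixed set of $n$ signals, all errors are at most $\epsilon$ with probability at least $1-2n^2e^{-mc^2\epsilon^2/2}$.

*Proof.* Apply Props. 4 and 5 with $h=\cos$ and $\beta=\alpha$. The estimator averages independent variables with values $\pm c^{-1}$. This gives the variance, and Hoeffding's inequality with a union bound gives the last claim. ∎

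**Uniform bounds for finite mixtures.** These binary pairs are not mean Lipschitz, so the uniform bound of [1] does not apply to them. With only one side quantized, it does apply, for every finite mixture and with a gain independent of the number of scales. Let $\mathcal H_\eta(\Sigma)$ be the logarithm of the covering number of a compact set $\Sigma\subset\mathbb R^d$ at radius $\eta$.

**Corollary 3 (Semi-quantized finite mixtures).** Let $h\in A_0$ be a trigonometric polynomial of degree at most $N$, with $\|h\|_A=1$. There are a binary map $f\in\mathrm{PF}$ with at most $4N$ jumps per period and a trigonometric polynomial $g\in\mathrm{PF}$ of degree less than $2N$ such that $f\star g=h/1500$.

If $0<\mathbb E\|\boldsymbol\omega\|_2<\infty$, $\eta=\epsilon/(CN\,\mathbb E\|\boldsymbol\omega\|_2)$ and $m\ge C\epsilon^{-2}\mathcal H_\eta(\Sigma)$, then

$$
\sup_{\Sigma\times\Sigma}\big|1500\,\widehat\kappa_{f,g}-\kappa_h\big|\le\epsilon
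$$

with probability at least $1-Ce^{-m\epsilon^2/C}$.

*Proof.* Take $f_0,g_0$ from (4), and set $g:=\frac13W_{N,2N}*g_0\in\mathrm{PF}$. As in the classical Markov moment problem [17], minimize

$$
\|\cos(2N\,\cdot)+T\|_1-\langle f_0,T\rangle
$$

over real trigonometric polynomials $T$ of degree less than $2N$. The functional is coercive because $\|f_0\|_\infty<1$. It is differentiable because $\cos(2N\,\cdot)+T$ has at most $4N$ zeros. At a minimizer, $f:=\operatorname{sign}(\cos(2N\,\cdot)+T)$ has the same Fourier coefficients as $f_0$ for $|k|<2N$. Hence $f\star g=f_0\star g=h/1500$.

Counting jumps gives $L_f^\mu\le8N/\pi$, and Bernstein's inequality gives $L_g^\mu\le2N$. We now use [1, Prop. 5] with kernel smoothness constant $\mathbb E\|\boldsymbol\omega\|_2$, which is the choice that controls the supremum inside the expectation in its proof. It gives uniform error at most $\epsilon'$, with probability at least $1-Ce^{-m\epsilon'^2/C}$, once $m\ge C\epsilon'^{-2}\mathcal H_{\eta'}(\Sigma)$ with $\eta'=\epsilon'/\big(C(L_f^\mu+L_g^\mu)\,\mathbb E\|\boldsymbol\omega\|_2\big)$. Take $\epsilon'=\epsilon/1500$. ∎

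## 6 Conclusion

Summability of the weights is, up to a universal factor in the gain, the only restriction on the kernels of asymmetric periodic features. Making both maps binary changes neither the realizable mixtures nor the supremum of the gains. It does force the maps to be rough, and for finite mixtures the threshold is $\alpha+\beta=1$.

Three questions remain. The first is whether binary pairs exist on the critical line. The second concerns the constants: we have not optimized $1/500$, and $\gamma(\cos)$ is only located between $0.646$ and $1/\sqrt2$. The third is whether an exactly undistorted binary pair can satisfy a uniform error bound on a signal set with nonempty interior. By Prop. 3, such a bound cannot come from mean Lipschitz smoothness.
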